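# Sharing Variability among Trigger Indices: A Sharp Budget for Structural Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trigger-based structural index of Vannucci (2026) is meant to be read as a fraction of the variability of predictive loss across predictor subsets, yet several indices can exceed one simultaneously. We determine what these indices actually share. The original index is unbounded. Once the three subset sizes omitted from its sampling design are restored, the ranked indices obey the budget

$$T_{(1)}+\tfrac79T_{(2)}+\tfrac{17}{36}T_{(3)}+\tfrac{31}{100}T_{(4)}+\cdots\le1,$$

whose $k$-th weight is $4(2k^2-1)/\{k^2(k+1)^2\}$. This holds in every dimension and under arbitrary dependence. Equality characterizes pure interaction and perfect redundancy, and the budget gives the exact convex hull of the indices of any proper subset of the predictors. We also prove that the triggers of any $k$ predictors explain at least a fraction $\frac{k}{2k+1}\sum_i(4T_i-1)$ of the variance of the loss, and that this bound is sharp for every $k$. Both results are reverse Poincaré inequalities for monotone set functions.

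## 1 Introduction

Much of the appeal of variance-based Global Sensitivity Analysis (GSA) comes from the constraints that tie its indices together. With independent inputs, first-order Sobol' indices sum to at most one. Shapley effects sum to exactly one (Owen, 2014). Such constraints give an index a scale: they say which values are large, and how many inputs can have large values at once.

Vannucci (2026) recently proposed a structural index for observational data. A random subset of predictors is drawn, the inclusion indicator, or trigger, of one predictor is flipped, and the mean squared change in predictive loss is divided by four times the variance of the loss. The result is interpreted as the fraction of that variance due to the trigger. In Scenario 4 of that paper, however, three of the four predictors receive Random Forest estimates of 1.025, 1.046 and 1.061. This raises the question studied here: which values can structural indices take together, and what does a large value guarantee?

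Existing theory does not answer it. Becker et al. (2021) draw the triggers as independent fair coins, so that their index is a total-order Sobol' index. Vannucci instead draws the subset size uniformly, which makes the triggers dependent and removes the ANOVA decomposition. Shapley values of predictive performance (Williamson and Feng, 2020) use nearly the same subset weights, but their sum rule relies on telescoping and does not survive squaring. The relevant structure is that the optimal loss decreases as predictors are added. This connects the question to correlation inequalities for monotone functions (Harris, 1960; Talagrand, 1996; Kalai et al., 2016), whose quantitative forms mainly concern product measures.

We give three answers. First, we characterize the subset designs under which an index is always at most one. The original design fails, while its completion to all subset sizes succeeds. Second, for the completed design we prove a sharp covariance inequality, which yields the budget above and its equality cases. Third, we show that the part of an index exceeding $1/4$ is, after rescaling, a guaranteed share of explained variance. To our knowledge, the last two inequalities are new even for Boolean functions.

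Section 2 fixes notation. Section 3 contains the results and their proofs, including their transfer to the original design and to fitted losses. Section 4 evaluates two examples, and Section 5 discusses what remains open.

## 2 Trigger-Based Sensitivity Analysis

Let $X=(X_1,\dots,X_p)$ have an arbitrary distribution and let $\mathbb E Y^2<\infty$. For $S\subseteq[p]=\{1,\dots,p\}$, the optimal loss and the *gain* are

$$q^*(S)=\big(\mathbb E[(Y-\mathbb E[Y\mid X_S])^2]\big)^{1/2},\qquad u(S)=q^*(\emptyset)-q^*(S).$$

The gain is *increasing*: $S\subseteq S'$ implies $u(S)\le u(S')$. Our upper bounds use only this property, so they also apply to the optimal risk under other losses.

A *design* $\nu$ is the law of a random subset $\Gamma$, whose triggers are $\gamma_i=\mathbf 1\{i\in\Gamma\}$. With $\Delta_iu(S)=u(S\cup\{i\})-u(S\setminus\{i\})$, the structural index is

$$T_i^\nu=\frac{\mathbb E_\nu[(\Delta_iu)^2]}{4\operatorname{Var}_\nu(u)}.\tag{1}$$

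Whenever an index appears, its denominator is assumed positive.

The *original design* $\tilde\mu_p$, for $p\ge3$, draws a size uniformly from $\{2,\dots,p-1\}$ and then a uniform subset of that size. It gives Vannucci's population index, written $T_i^s$. The *completed design* $\mu_p$ draws the size from $\{0,\dots,p\}$:

$$\mu_p(S)=\frac{|S|!\,(p-|S|)!}{(p+1)!}=\int_0^1t^{|S|}(1-t)^{p-|S|}\,dt.\tag{2}$$

We write $T_i$, $\mathbb E_p$, $\operatorname{Var}_p$ and $\operatorname{Cov}_p$ for quantities computed under $\mu_p$.

By (2), the triggers are independent Bernoulli($t$) variables given a uniform $t$. Hence any $k$ of them have law $\mu_k$, and

$$\mathbb P(\gamma_p=1\mid\Gamma\cap[p-1]=S)=\frac{|S|+1}{p+1}.\tag{3}$$

The design is invariant under complementation. The increasing function $u^\dagger(S)=-u([p]\setminus S)$ therefore has the same variance and the same indices as $u$.

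Two families of gains will be extremal. For nonempty $A\subseteq[p]$, set

$$\mathrm{AND}_A(S)=\mathbf 1\{A\subseteq S\},\qquad \mathrm{OR}_A(S)=\mathbf 1\{A\cap S\ne\emptyset\}.$$

Up to scale, the first is the gain of the pure interaction $Y=\prod_{j\in A}X_j+\varepsilon$, with independent standard normal inputs and independent noise. The second arises when the predictors in $A$ are identical copies of the only informative variable. If $|A|=k$, both have variance $k/(k+1)^2$, and $\mathbb E_p[(\Delta_iu)^2]=1/k$ for $i\in A$. Their indices are thus

$$T_i=\tau_k\,\mathbf 1\{i\in A\},\qquad \tau_k=\frac{(k+1)^2}{4k^2}.\tag{4}$$

We use two classical inequalities for bounded functions of independent variables. *Harris' inequality* states that two coordinatewise increasing functions of independent real variables have nonnegative covariance (Harris, 1960; Esary et al., 1967). The *Efron–Stein inequality* states that $\operatorname{Var}H\le\frac12\sum_n\mathbb E(H-H^{(n)})^2$, where $H^{(n)}$ is $H$ with its $n$-th argument replaced by an independent copy (Efron and Stein, 1981; Steele, 1986).

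## 3 Structural Indices as Shares of Variability

### 3.1 Range of a Single Index

A fraction should at least lie in $[0,1]$. To decide which designs guarantee this, we first note that monotonicity is the only restriction on gains. The construction is the secret-sharing scheme of Ito et al. (1987).

**Lemma 1.** *Every increasing $u$ with $u(\emptyset)=0$ is the gain of a model $Y=f(X)+\varepsilon$, with $\varepsilon$ independent of $X$.*

*Proof.* Put $q=1+u([p])-u$. By its level sets, the increasing function $q(\emptyset)^2-q^2$ equals $\sum_rc_r\mathbf 1_{\mathcal U_r}$, where $c_r>0$ and each $\mathcal U_r$ is a nonempty upward-closed family of nonempty sets.

Take independent uniform signs $\zeta_r$. Separately for each $r$ and each $D\in\mathcal U_r$, draw signs $(\zeta_{r,D,j})_{j\in D}$ uniformly subject to having product $\zeta_r$. Let $X_j$ encode all signs with last index $j$.

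If $S\in\mathcal U_r$, then $X_S$ determines $\zeta_r$. Otherwise $S$ contains no member of $\mathcal U_r$, and $X_S$ is independent of $\zeta_r$. Hence $Y=\sum_r\sqrt{c_r}\,\zeta_r+\varepsilon$, with standard normal $\varepsilon$, has $q^*=q$. ∎

**Theorem 1.** *Let $0<\nu(\gamma_i=1)<1$. Then $T_i^\nu\le1$ for every law of $(X,Y)$ if and only if*

*(a) $\nu(\gamma_i=1)=1/2$, and*

*(b) $\operatorname{Cov}_\nu(\gamma_i,g(\Gamma\setminus\{i\}))\ge0$ for every increasing $g$.*

*Proof.* Assume (a) and (b), and center $u$ so that $\mathbb E_\nu u=0$. Let $h_0=u(\Gamma\setminus\{i\})$ and $h_1=u(\Gamma\cup\{i\})$. In terms of positive and negative parts, $0\le\Delta_iu\le h_1^++h_0^-$. As functions of $\Gamma\setminus\{i\}$, $(h_1^+)^2$ is increasing and $(h_0^-)^2$ is decreasing. Using (b) and then (a),

$$\mathbb E(\Delta_iu)^2\le2\mathbb E(h_1^+)^2+2\mathbb E(h_0^-)^2\le2\mathbb E[h_1^2\mid\gamma_i=1]+2\mathbb E[h_0^2\mid\gamma_i=0]=4\operatorname{Var}u.$$

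Conversely, $u=\gamma_i$ has index $1/(4\operatorname{Var}\gamma_i)$, which forces (a). For increasing $g$ with $g(\emptyset)=0$ and $\delta>0$, Lemma 1 realizes $u=\gamma_i+\delta g(\Gamma\setminus\{i\})$. The numerator of (1) is then $1$, and the denominator is $1+8\delta\operatorname{Cov}(\gamma_i,g)+O(\delta^2)$. Letting $\delta\downarrow0$ gives (b). ∎

The completed design satisfies (a) by symmetry and (b) by (2) and Harris' inequality. The original design admits no bound at all. For $u=\delta\gamma_1+\mathrm{AND}_{[p]}$, its variance is $O(\delta^2)$, while every numerator is at least $1/\{p(p-2)\}$. Thus all $p$ indices $T_i^s$ tend to infinity as $\delta\downarrow0$. This happens with independent inputs, for $f=\alpha X_1+\beta X_1\cdots X_p$.

Any other nondegenerate truncation of the size range fails in the same way, by placing a jump of the gain at the boundary of the range. We therefore work with $\mu_p$, and return to $\tilde\mu_p$ in Section 3.4.

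### 3.2 Joint Range of the Indices

We next ask how a large index for one predictor limits the indices of the others. Define

$$w_k=\Big(\frac{k}{k+1}\Big)^2-\Big(\frac{k-1}{k}\Big)^2=\frac{2k^2-1}{k^2(k+1)^2}.\tag{5}$$

These weights decrease strictly, because $w_1=1/4>7/36=w_2$ and $(x/(x+1))^2$ is strictly concave on $[1,\infty)$. Their partial sums satisfy $4(w_1+\dots+w_k)=1/\tau_k$.

**Theorem 2.** *For all increasing real functions $u,v$ on the subsets of $[p]$,*

$$\operatorname{Cov}_p(u,v)\ \ge\ \sum_{i=1}^pw_i\,\mathbb E_p[\Delta_iu\,\Delta_iv].\tag{6}$$

*For $v=u$, equality holds if and only if $u=\alpha+\beta\,\mathrm{AND}_{[k]}$ or $u=\alpha+\beta\,\mathrm{OR}_{[k]}$, for some $1\le k\le p$, real $\alpha$ and $\beta\ge0$.*

Conditioning on one trigger would change the law of the others. The proof instead replaces the last trigger by a randomly chosen threshold function of the others, which preserves both the design and monotonicity.

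*Proof.* For $p=1$, (6) is an identity. Let $p\ge2$ and assume the theorem for $p-1$. For $S\subseteq[p-1]$, put

$$a(S)=\Delta_pu(S),\qquad b(S)=\Delta_pv(S),\qquad c(S)=a(S)b(S).$$

All three are nonnegative. For $r\in\{0,\dots,p\}$, define

$$u_r(S)=u(S)+\mathbf 1\{|S|\ge r\}\,a(S),$$

and define $v_r$ similarly. These functions are increasing, since adjoining $p$ to all sets of size at least $r$ preserves inclusion.

Let $R$ be uniform on $\{0,\dots,p\}$ and independent of $\Gamma\sim\mu_{p-1}$. By (3), the pair $(u_R(\Gamma),v_R(\Gamma))$ has the law of $(u,v)$ under $\mu_p$. Therefore

$$\operatorname{Cov}_p(u,v)=\underbrace{\mathbb E_R\operatorname{Cov}_{p-1}(u_R,v_R)}_{\mathrm{(A)}}+\underbrace{\operatorname{Cov}_R(\mathbb E_{p-1}u_R,\mathbb E_{p-1}v_R)}_{\mathrm{(B)}}.$$

*Term (A).* By induction, (A) is at least $\sum_{i<p}w_i\,\mathbb E_R\mathbb E_{p-1}[\Delta_iu_R\,\Delta_iv_R]$.

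Fix $i<p$ and $S\subseteq[p-1]\setminus\{i\}$. Write $s=|S|$ and $\eta=(s+1)/p$, and put $\ell=\Delta_iu(S)$ and $h=\Delta_iu(S\cup\{p\})$. Then

$$\Delta_iu_R(S)=\begin{cases}h,&R\le s,\\ \ell,&R\ge s+2,\\ d:=h+a(S)=\ell+a(S\cup\{i\}),&R=s+1.\end{cases}$$

The three cases have probabilities $\eta p/(p+1)$, $(1-\eta)p/(p+1)$ and $1/(p+1)$. Let primes denote the corresponding quantities for $v$. By nonnegativity,

$$dd'\ge hh'+c(S),\qquad dd'\ge\ell\ell'+c(S\cup\{i\}).\tag{7}$$

Averaging these two bounds with weights $\eta$ and $1-\eta$ gives

$$\mathbb E_R[\Delta_iu_R(S)\,\Delta_iv_R(S)]\ge\eta hh'+(1-\eta)\ell\ell'+\frac{\eta\,c(S)+(1-\eta)\,c(S\cup\{i\})}{p+1}.$$

Multiply by $\mu_{p-2}(S)$ and sum over $S$. By (2),

$$\eta\,\mu_{p-2}(S)=\mu_{p-1}(S\cup\{i\}),\qquad(1-\eta)\,\mu_{p-2}(S)=\mu_{p-1}(S).$$

Since these weights depend only on cardinality, the first two terms sum to $\mathbb E_p[\Delta_iu\,\Delta_iv]$. Now multiply by $w_i$, sum over $i<p$, and collect the coefficient of each $c(S)$:

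$$\mathrm{(A)}\ge\sum_{i<p}w_i\,\mathbb E_p[\Delta_iu\,\Delta_iv]+\sum_{S\subseteq[p-1]}\mu_{p-1}(S)\,g(S)\,c(S).\tag{8}$$

Here, with $s=|S|$ and empty sums equal to zero,

$$g(S)=\frac1{p+1}\bigg[\sum_{i\in S}w_i\frac{p-s}{s}+\sum_{i\in[p-1]\setminus S}w_i\frac{s+1}{p-1-s}\bigg].$$

If $S$ is neither $\emptyset$ nor $[p-1]$, then $w_i>w_p$ gives

$$g(S)>w_p\,\frac{(p-s)+(s+1)}{p+1}=w_p.\tag{9}$$

For each of the two extreme sets,

$$g(S)=\frac{w_1+\dots+w_{p-1}}{(p+1)(p-1)}=\frac{p-1}{p^2(p+1)}=w_p-\frac1{(p+1)^2}.\tag{10}$$

*Term (B).* This term supplies exactly the amount missing in (10). Expanding,

$$\mathrm{(B)}=\sum_{S,S'}\mu_{p-1}(S)\mu_{p-1}(S')\,a(S)b(S')\operatorname{Cov}\big(\mathbf 1\{R\le|S|\},\mathbf 1\{R\le|S'|\}\big).$$

For sizes $s\le s'\le p-1$, the last covariance is $(s+1)(p-s')/(p+1)^2>0$. Keep only the terms $S=S'=\emptyset$ and $S=S'=[p-1]$. In each, $\mu_{p-1}(S)=1/p$ and the covariance is $p/(p+1)^2$. Hence

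$$\mathrm{(B)}\ge\sum_{S\in\{\emptyset,[p-1]\}}\mu_{p-1}(S)\,\frac{c(S)}{(p+1)^2}.\tag{11}$$

Since $\sum_S\mu_{p-1}(S)c(S)=\mathbb E_p[\Delta_pu\,\Delta_pv]$, relations (8)–(11) prove (6).

*Equality.* The listed functions attain equality by (4) and (5). Conversely, suppose equality holds with $v=u$. By (9), $a$ vanishes outside the two extreme sets. The terms dropped in (11) must vanish, so $a(\emptyset)a([p-1])=0$. Moreover, every $u_r$ attains equality in dimension $p-1$, and so takes at most two values.

If $a\equiv0$, induction finishes the proof. Otherwise, passing to $u^\dagger$ if necessary, we may assume that $a$ is positive only at $[p-1]$. Then $u_0$ has its unique maximum at $[p-1]$, so it equals a constant $\alpha$ elsewhere. Thus $u(S)=u(S\cup\{p\})=\alpha$ for all $S\subsetneq[p-1]$.

Finally, equality in the second bound of (7), at $S=[p-1]\setminus\{i\}$, forces $\ell=0$. Hence $u([p-1])=\alpha$ and $u=\alpha+a([p-1])\,\mathrm{AND}_{[p]}$. The dual case gives $\mathrm{OR}_{[p]}$. ∎

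We now translate this into a statement about indices. For a vector $x$, let $x_{(1)}\ge x_{(2)}\ge\cdots$ be its ranked coordinates, and put

$$\mathcal B_m=\Big\{x\in[0,\infty)^m:\ \sum_{k=1}^m4w_k\,x_{(k)}\le1\Big\}.$$

**Theorem 3.** *(i) For every law of $(X,Y)$,*

$$\sum_{k=1}^p4w_k\,T_{(k)}\le1.\tag{12}$$

*Equality holds if and only if the gain is a positive multiple of some $\mathrm{AND}_A$ or $\mathrm{OR}_A$.*

*(ii) Every inequality $\sum_kc_kT_{(k)}\le1$ that is valid for all models with independent inputs follows from (12).*

*(iii) For $m<p$, the convex hull of the attainable vectors $(T_1,\dots,T_m)$ is exactly $\mathcal B_m$, whether or not the inputs are required to be independent.*

*Proof.* For (i), relabel the predictors in decreasing order of their indices and apply Theorem 2 with $v=u$.

For (ii), testing on (4) gives $c_1+\dots+c_k\le1/\tau_k$ for every $k$. With $T_{(p+1)}=0$, summation by parts yields

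$$\sum_kc_kT_{(k)}\le\sum_k\frac{T_{(k)}-T_{(k+1)}}{\tau_k}=\sum_k4w_kT_{(k)}.$$

For (iii), the weights decrease, so $\sum_kw_kx_{(k)}$ is the maximum over permutations $\pi$ of $\sum_kw_kx_{\pi(k)}$. Thus $\mathcal B_m$ is convex, and it contains the attainable vectors by (i).

Conversely, let $x\in\mathcal B_m$. Let $A_k$ index its $k$ largest coordinates, and set $x_{(m+1)}=0$. Then

$$x=\sum_{k=1}^m\frac{x_{(k)}-x_{(k+1)}}{\tau_k}\,\big(\tau_k\mathbf 1_{A_k}\big).$$

The coefficients are nonnegative and sum to at most one. Each $\tau_k\mathbf 1_{A_k}$ is attained by a pure interaction, and the origin by $Y=X_p+\varepsilon$, all with independent inputs. ∎

In particular, $T_{(k)}\le\tau_k$. The second-ranked index never exceeds $9/16$, and the third never exceeds $4/9$. The value $1/4$ is critical. All $p$ indices can exceed it, by (4), but for $\theta>1/4$ at most $1/(2\sqrt\theta-1)$ of them can reach $\theta$, however large $p$ is.

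**Relationship with existing methods.** Quantitative versions of Harris' inequality bound a covariance below through influences or Fourier coefficients on the uniform cube (Talagrand, 1996; Kalai et al., 2016; Chang et al., 2026). Inequality (6) concerns dependent triggers and uses the mean of the product of the derivatives. Reverse Poincaré inequalities for related dependent laws are known for harmonic polynomials, with constants depending on the degree (Filmus and Mossel, 2015), and under a condition on second derivatives (Last and Picker, 2026). Here monotonicity is the only hypothesis.

For $\{0,1\}$-valued $u$, the numerator of (1) is the Shapley–Shubik index $\phi_i$. Theorem 2 then reads $\sum_kw_k\phi_{(k)}\le\mathbb E_pu\,(1-\mathbb E_pu)$. This complements the relation between the largest Shapley value and threshold width proved by Kalai and Lifshitz (2025).

The left side of (12) is an ordered weighted $\ell_1$ norm (Bogdan et al., 2015). The description of its unit ball used in (iii) is standard (Zeng and Figueiredo, 2014).

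### 3.3 Variability Explained by the Triggers

It remains to ask whether a large index means that the trigger accounts for much of the variability of the loss. For a group $A$, that fraction is

$$F_A=\frac{\operatorname{Var}_p(\mathbb E_p[u\mid\Gamma\cap A])}{\operatorname{Var}_p(u)}.$$

**Theorem 4.** *For every law of $(X,Y)$ and every $A\subseteq[p]$ of size $k\ge1$,*

$$F_A\ \ge\ \frac{k}{2k+1}\sum_{i\in A}(4T_i-1).\tag{13}$$

*For each $k$ and each $\varphi\in[0,1]$, there are models with independent inputs along which both sides tend to $\varphi$ as $p\to\infty$.*

*Proof.* We reduce the numerators to differences along a random chain of subsets, and then bound each difference.

*Step 1: the chain.* Let $O=[p]\setminus A$. Take the order statistics $V_0<\dots<V_k$ of $k+1$ independent uniform variables, and further independent uniforms $(\xi_e)_{e\in O}$. Put

$$B_j=\{e\in O:\xi_e\le V_j\},\qquad 0\le j\le k.$$

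By (2), $|\Gamma\cap A|$ is uniform on $\{0,\dots,k\}$. Given $\Gamma\cap A$ of size $j$, the mixing variable $t$ is $\mathrm{Beta}(j+1,k+1-j)$, so $\Gamma\cap O$ has the law of $B_j$. Reflection of $[0,1]$ also shows that

$$(O\setminus B_k,\dots,O\setminus B_0)\overset d=(B_0,\dots,B_k).\tag{14}$$

We need a second construction of this chain. For independent uniforms $Z_1,\dots,Z_{k+1}$, the vector $(\prod_{n>j}Z_n^{1/n})_{j=0}^k$ has the law of $(V_j)_{j=0}^k$ (Rényi, 1953). With further independent uniforms $\xi_{n,e}$, we may therefore take

$$Q_n=\{e\in O:\xi_{n,e}\le Z_n^{1/n}\},\qquad B_j=\bigcap_{n=j+1}^{k+1}Q_n.\tag{15}$$

Indeed, in both constructions the sets are nested, and given the $V_j$ the elements behave independently, each lying in $B_j$ with probability $V_j$. All sets in (15) increase with the independent variables $Z_n$ and $-\xi_{n,e}$. Harris' inequality thus applies to increasing functions of them.

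*Step 2: reduction to pairs.* For an ordering $\pi$ of $A$, let $A_j$ consist of its first $j$ elements. Define

$$h_j(B)=u(A_j\cup B),\qquad d_j=h_j-h_{j-1}\ge0,$$

and let $m_j$ and $\sigma_j^2$ be the mean and variance of $h_j(B_j)$. For $r\in\{0,\dots,k\}$ and $1\le s\le k$, put $C_s^r=B_{s-1}$ if $s\le r$, and $C_s^r=B_s$ otherwise.

Condition on $|\Gamma\cap A|$ and separate the members of $A$ inside and outside $\Gamma$. With $\pi$ uniform, this gives

$$\begin{aligned}\sum_{i\in A}\mathbb E_p(\Delta_iu)^2&=\frac1{k+1}\,\mathbb E_\pi\sum_{s=1}^k\Big[(k+1-s)\,\mathbb E\,d_s(B_{s-1})^2+s\,\mathbb E\,d_s(B_s)^2\Big]\\&=\frac1{k+1}\,\mathbb E_\pi\sum_{r=0}^k\sum_{s=1}^k\mathbb E\,d_s(C_s^r)^2.\end{aligned}\tag{16}$$

The sets $C_s^r$ increase with $s$. Hence, for $0\le l<j\le k$,

$$\sum_{s=l+1}^jd_s(C_s^r)\le D_{lj}^r:=h_j(C_j^r)-h_l(C_{l+1}^r).$$

The summands are nonnegative, and each $s$ lies in $s(k+1-s)\ge k$ of the intervals $(l,j]$. Squaring and summing yields

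$$\sum_{s=1}^kd_s(C_s^r)^2\le\frac1k\sum_{l<j}(D_{lj}^r)^2.\tag{17}$$

*Step 3: one pair.* Fix $\pi$ and $l<j$. Put $H=h_j(B_j)$, $G=h_l(B_l)$ and

$$K=(m_j-m_l)^2+\sigma_j^2+\sigma_l^2.$$

If $l<r<j$, then $D_{lj}^r=H-G$, and Harris' inequality gives $\mathbb E(D_{lj}^r)^2\le K$.

If $r\ge j$, then $D_{lj}^r=h_j(B_{j-1})-G$. For $n\in\{j+1,\dots,k+1\}$, define

$$Q_n'=\{e\in O:\xi_{j,e}\le Z_j^{1/n}\}.$$

This set contains $Q_j$, has the law of $Q_n$, and is independent of $Q_{j+1},\dots,Q_{k+1}$. Let $H^{(n)}$ be $H$ with $Q_n$ replaced by $Q_n'$.

The set $B_{j-1}=B_j\cap Q_j$ contains $B_l$ and is contained in both versions of $B_j$. Thus $G\le h_j(B_{j-1})\le\min(H,H^{(n)})$, and

$$\begin{aligned}\mathbb E(D_{lj}^r)^2&\le\mathbb E[(H-G)(H^{(n)}-G)]\\&\le(m_j-m_l)^2+\sigma_l^2+\operatorname{Cov}(H,H^{(n)})\\&=K-\tfrac12\mathbb E(H-H^{(n)})^2.\end{aligned}$$

The second line uses Harris' inequality for $(H,G)$ and for $(H^{(n)},G)$. Choose $n=r+1$ and sum over $r=j,\dots,k$. The Efron–Stein inequality gives

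$$\sum_{r\ge j}\mathbb E(D_{lj}^r)^2\le(k+1-j)K-\sigma_j^2.$$

If $r\le l$, then $D_{lj}^r=H-h_l(B_{l+1})$. Apply the preceding bound to the functions $h_s^\dagger(B)=-h_{k-s}(O\setminus B)$ and the pair $k-j<k-l$. By (14), it becomes

$$\sum_{r\le l}\mathbb E(D_{lj}^r)^2\le(l+1)K-\sigma_l^2.$$

Adding the three ranges of $r$,

$$\frac1{k+1}\sum_{r=0}^k\mathbb E(D_{lj}^r)^2\le(m_j-m_l)^2+\frac k{k+1}(\sigma_j^2+\sigma_l^2).\tag{18}$$

*Step 4: summation.* We have

$$\sum_{l<j}(m_j-m_l)^2\le(k+1)\sum_j(m_j-\mathbb E_pu)^2,\qquad\sum_{l<j}(\sigma_j^2+\sigma_l^2)=k\sum_j\sigma_j^2.$$

By the law of total variance, the averages of $(m_j-\mathbb E_pu)^2$ and $\sigma_j^2$ over $j$ and $\pi$ are $F_A\operatorname{Var}_pu$ and $(1-F_A)\operatorname{Var}_pu$. Combining (16)–(18) therefore gives

$$4\sum_{i\in A}T_i\le\frac{(k+1)^2}{k}F_A+k(1-F_A),$$

which is (13).

*Sharpness.* For $p>k$, take

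$$u=(k+1)\sqrt{\varphi/k}\;\mathrm{AND}_A+\sqrt{(1-\varphi)p}\;\mathrm{AND}_{[p]}.$$

This is the gain of $Y=\alpha\prod_{j\in A}X_j+\beta\prod_{j\le p}X_j+\varepsilon$, for suitable $\alpha,\beta$ and independent standard normal inputs.

The cross terms in the variance and in the numerators are $O(p^{-1/2})$. Hence $\operatorname{Var}_pu\to1$, and $4T_i\to4\tau_k\varphi+1-\varphi$ for $i\in A$. The right side of (13) thus tends to $\varphi$. So does the left side, because $\mathbb E_p[\mathrm{AND}_{[p]}\mid\Gamma\cap A]=\frac{k+1}{p+1}\mathrm{AND}_A$. ∎

The intended reading of the index can now be recovered.

**Corollary 1.** *Let $\psi_i=\max\{0,(4T_i-1)/3\}$. For every $A\subseteq[p]$,*

$$\sum_{i\in A}\psi_i\le F_A\le1.$$

*Proof.* Apply (13) to $A'=\{i\in A:\psi_i>0\}$, if this set is nonempty. Then use $k/(2k+1)\ge1/3$ and $F_{A'}\le F_A$. ∎

For example, $T_i=0.7$ guarantees that the availability of $X_i$ alone explains at least 60% of the variance of the loss. By sharpness, a value near $1/4$ gives essentially no such guarantee in high dimension.

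**Relationship with existing methods.** With independent inputs, classical GSA bounds the variance explained by a group *above* by the sum of its total-order indices. Inequality (13) runs in the opposite direction. This requires monotonicity: for fixed $A$, the parity of $|\Gamma|$ has $T_i\ge1$ and $F_A\to0$ as $p\to\infty$. Step 3 adapts the idea of Bollobás and Thomason (1987) of comparing a sparse random set with an intersection of denser ones.

### 3.4 Original Design and Fitted Losses

The results above concern the completed design and the optimal loss. The next statement quantifies the effect of departing from either.

**Proposition 1.** *(i) For $p\ge3$, we have $T_i^s\le\kappa T_i$ for every $i$, where*

$$\kappa=\frac{(p+1)\operatorname{Var}_p(u)}{(p-2)\operatorname{Var}_{\tilde\mu_p}(u)}\le1+\frac{3\,u([p])^2}{(p-2)\operatorname{Var}_{\tilde\mu_p}(u)}.$$

*Hence (12) and (13) hold with $T_i^s/\kappa$ in place of $T_i$. If predictors jointly independent of $(X,Y)$ are appended to a fixed model, then $\kappa\to1$ and $T_i^s\to T_i$ as their number grows.*

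*(ii) Suppose a fitted loss $q$ is uniformly within $\delta$ of a decreasing set function. Then its indices under $\mu_p$ satisfy*

$$\sum_k4w_kT_{(k)}\le\Big(1+\frac{3\delta}{\sqrt{\operatorname{Var}_p(q)}}\Big)^2.$$

*Proof.* For (i), the pointwise bound $\tilde\mu_p\le\frac{p+1}{p-2}\mu_p$ compares the numerators. Centering $u$ at its $\tilde\mu_p$-mean and separating the three omitted sizes gives

$$(p+1)\operatorname{Var}_p(u)\le(p-2)\operatorname{Var}_{\tilde\mu_p}(u)+3u([p])^2.$$

Appended noise predictors do not affect the gain, so by (2) they leave $T_i$ unchanged. The limits follow because the two designs are at total variation distance $3/(p+1)$.

For (ii), rank the predictors by the indices of $q$, and let $\bar q$ be the decreasing approximation. The seminorm $\|f\|=(\sum_iw_i\mathbb E_p(\Delta_if)^2)^{1/2}$ is at most $2\max|f|$, since $\sum_iw_i<1$. By Theorem 2,

$$\|q\|\le\|\bar q\|+2\delta\le\sqrt{\operatorname{Var}_p\bar q}+2\delta\le\sqrt{\operatorname{Var}_pq}+3\delta.$$

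Square and divide by $\operatorname{Var}_pq$. ∎

## 4 Illustrative Examples

Two Gaussian scenarios of Vannucci (2026) have closed-form losses, so their population indices require no simulation. All noise terms below are independent standard normal variables.

In Scenario 3 with $\rho=0$, the inputs $X_1,X_2,X_4$ are independent standard normal, $X_3=0.7X_1+\epsilon_3$, and $Y=3X_1+3X_2+\epsilon_Y$. Then

$$q^{*2}=1+9(1-\gamma_2)+\frac{9(1-\gamma_1)}{1+0.49\gamma_3}.$$

In Scenario 4, $X_1$ is standard normal, $X_j=0.7X_1+\epsilon_j$ for $j=2,3,4$, and $Y=3(X_2+X_3+X_4)+\epsilon_Y$. With $m=\gamma_2+\gamma_3+\gamma_4$,

$$q^{*2}=1+9(3-m)+(1-\gamma_1)\frac{4.41(3-m)^2}{1+0.49m}.$$

**Table 1.** Population indices and the left side of (12), rounded to two decimals.

| Scenario | Design | $X_1$ | $X_2$ | $X_3$ | $X_4$ | Weighted sum |
|---|---|---|---|---|---|---|
| 3 | original | 0.59 | 0.81 | 0.02 | 0 | 1.28 |
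| 3 | completed | 0.31 | 0.42 | 0.01 | 0 | 0.67 |
| 4 | original | 0.11 | 0.85 | 0.85 | 0.85 | 1.95 |
| 4 | completed | 0.10 | 0.18 | 0.18 | 0.18 | 0.43 |

The original indices exceed the budget even without estimation error. In both examples, completing the design preserves the ranking and restores the scale. In Scenario 3, Corollary 1 shows that the trigger of $X_2$ explains at least 23% of the variance of the loss. In Scenario 4, no completed index exceeds $1/4$, and the corollary gives no information.

## 5 Conclusion

When all subset sizes are sampled, structural indices obey a sharp rank-weighted budget, which is exhausted only by pure interaction and perfect redundancy. Their excess over $1/4$ gives guaranteed shares of the variance of the loss, for single predictors and for groups. Under the original design, the same bounds hold after division by one explicit factor, and the indices are otherwise unbounded.

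Three questions remain. Theorem 3 identifies the convex hull of the attainable indices, but not the attainable set itself. We have not proved a sharp common refinement of (12) and (13) that combines rank weights with explained variance. Finally, turning Corollary 1 into a confidence statement requires control of the training and Monte Carlo errors.
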